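# Continuous Equivariant Symmetrization at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of an arbitrary network are needed to make it exactly equivariant while keeping it continuous. Weighted frames make this affordable for invariant outputs. We show that they fail for equivariant ones: on sets of $n$ points with one output per point, every continuity-preserving weighted frame needs all $n!$ orderings. We then construct a different operator, which first seats the input and then lets independent agents recover one layer of the output each. For every compact group, input representation $V$ and output representation $W$, it is a continuity-preserving linear projection onto the equivariant functions that uses $O(\dim V\cdot\log(2\dim W))$ evaluations. For $n$ points in $\mathbb R^d$ it is explicit, runs in polynomial time and uses at most $4nd$ evaluations. We prove that this is optimal up to a constant factor whenever $d\le 2^{n/4}$.

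## 1 INTRODUCTION

A model that predicts a force for each atom, or a label for each point of a cloud, should permute its outputs when its inputs are permuted. One way to enforce this is to evaluate an unconstrained network, the *backbone*, on transformed copies of the input and combine the answers. Averaging over the whole group is too expensive. Canonicalization and frame averaging use few copies (Puny et al., 2022; Kaba et al., 2023), but they can turn a continuous backbone into a discontinuous predictor.

Dym, Lawrence and Siegel (2024) posed the problem of finding *efficient* operators that are bounded, project onto the equivariant functions and preserve continuity. For invariant outputs on $n$ points in $\mathbb R^d$, they built weighted frames of size $n^{2(d-1)}$ for permutations and about $n^{d-1}$ for rotations. Their extension to equivariant outputs places further conditions on the frame or the backbone. To our knowledge, no efficient operator was known for general groups and outputs, and the optimal cost was unknown even for sets with one output per point.

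The obstacle is collisions. When two points meet, an equivariant predictor must give them the same output. The backbone sees them in different positions and has no reason to comply.

Our solution adapts the design of Chakraborty, Rege, Monteleoni and Chen (2026) for multi-agent Lipschitz bandits. They seat the players first and then run independent single-player routines, so that the cost of coordination is added to the cost of the routines. Here the input is seated first, and independent agents then estimate separate layers of the output. A public dither keeps the two costs additive, which makes the total near-linear.

We make four contributions. First, we show that weighted frames need all $n!$ orderings for per-point outputs, even on the line and even with signed weights. Second, we give an explicit operator for this case with at most $4nd$ evaluations. Third, we extend the construction to every compact group and every pair of representations, losing at most a logarithmic factor. Finally, we prove matching lower bounds for point clouds and for molecular forces.

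## 2 PRELIMINARIES

### 2.1 Group Actions

A compact group $G$ acts orthogonally on nonzero finite-dimensional real spaces $V$ and $W$. We write the actions as $gx$ and $\rho(g)w$. Replacing $G$ by its image in $O(V)\times O(W)$, we may assume that it is a Lie group. A function $f:V\to W$ is *equivariant* if $f(gx)=\rho(g)f(x)$.

Let $G_x$ be the stabilizer of $x$, and let $W^H$ be the subspace fixed by a subgroup $H$. Let $P(x)$ be the orthogonal projection onto $W^{G_x}$. Every equivariant function has $f(x)\in W^{G_x}$. We write $A^\dagger$ for the pseudoinverse, $\|A\|$ for the operator norm and $\preceq$ for the semidefinite order.

The *point-cloud case* is $G=S_n$ with $n\ge2$, permuting the factors of $V=(\mathbb R^d)^n$ and $W=(\mathbb R^{d'})^n$.

### 2.2 Weighted Frames

A weighted frame assigns weights $\mu_x(g)$, summing to one, and outputs
$$\sum_g\mu_x(g)\,\rho(g)f(g^{-1}x).\tag{1}$$
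Uniform weights give group averaging. A single nonzero weight gives canonicalization.

### 2.3 Coordination Before Learning

Chakraborty et al. (2026) divide an action space into cells, and players in the same cell collide. Since one central sample can misrepresent a cell, their players take a *local peek* at further points in it. They use evenly spaced public offsets, called a *dither*, to handle near-ties, and they take seats by Musical Chairs (Rosenski et al., 2016). We adapt this architecture. Our proofs do not depend on their theorems.

## 3 PROBLEM SETUP AND BENCHMARKS

### 3.1 Symmetrizers and Their Cost

**Definition 3.1 (Symmetrizer).** A symmetrizer is an operator on functions $f:V\to W$ of the form
$$\mathcal Ef(x)=\sum_{z\in Gx}A_x(z)f(z),$$
where the matrices $A_x(z)$ do not depend on $f$ and only a finite number $N(x)$ of them are nonzero. It must satisfy:

- **(B)** $\sum_z\|A_x(z)\|$ is bounded on compact sets.
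- **(E)** $\mathcal Ef$ is always equivariant, and $\mathcal Ef=f$ when $f$ is equivariant.
- **(C)** $\mathcal Ef$ is continuous when $f$ is continuous.

Its *cost* is $\sup_xN(x)$.

This is the finite-evaluation form of the BEC operators of Dym et al. (2024). Such an operator turns any universal family of continuous backbones into a universal family of continuous equivariant models.

### 3.2 Collisions and Probes

**Example 3.2 (One seat is misleading).** Take two points on the line and the constant backbone $f\equiv(1,0)$. Sort the points, apply $f$ and undo the sort. The output jumps from $(1,0)$ to $(0,1)$ when the points cross, although sorting is continuous.

In general, a collision is an input at which the stabilizer grows. Near it we will test the backbone with a few group elements. A *probe* is a tuple $h=(h_1,\dots,h_\gamma)$ in $G$. We write $P_h$ for the orthogonal projection onto the vectors of $W$ fixed by all its entries. It is a *probe for $H$* if its entries lie in $H$ and the range of $P_h$ is $W^H$. The *probe number* is the least $\gamma\ge1$ such that every stabilizer $G_x$ has a probe of length $\gamma$.

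**Lemma 3.3 (Short probes).** The probe number is at most $1+\lfloor\log_2\dim W\rfloor$.

### 3.3 Benchmark

In the point-cloud case, one output of an equivariant function is invariant under permutations of the other points (Sannai et al., 2019). One can therefore run an invariant frame separately for each point, which multiplies its size by $n$. With the frames of Dym et al. (2024), this costs up to $n^{2d-1}$ evaluations. Our target is the input dimension $nd$.

## 4 OUR APPROACH: SEAT FIRST, THEN DECOUPLE

The operator has four phases.

- **PHASE I: SEATING.** Without calling the backbone, we choose representatives of the orbit. Each resolves near-collisions along a sequence of levels, from coarse to fine.
- **PHASE II: LOCAL PEEK.** Each level has an agent. It recovers its layer of the output from differences of backbone values, which vanish as the corresponding collision closes.
- **PHASE II½: PUBLIC DITHER.** Each agent averages over its own window of thresholds. The windows are disjoint, so an ambiguous level creates extra work for only one agent.
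- **PHASE III: MERGING.** We add the reports and correct for overlaps between layers.

All proofs are in the appendices.

## 5 PHASE I: COARSE-TO-FINE SEATING

### 5.1 Phase I Protocol

We begin with point clouds. Sort the $n$ values in each coordinate. This gives $q=d(n-1)$ gaps between consecutive values, with lengths $t_1\ge\dots\ge t_q$. Put $t_{q+1}=0$, and let $k(x)$ be the number of positive gaps. Define the scores
$$\psi_0(x)=1,\qquad\psi_b(x)=1-t_{b+1}/t_b\quad(1\le b\le k(x)).$$

If $\psi_b(x)>0$, the $b$ longest gaps are unambiguous. Cutting them divides the cloud into the *cells of level $b$*. The level-$b$ *address* of a point records, for each coordinate, the number of cuts below it.

A *route* is a set of levels with positive scores that contains $k(x)$. Given a route, sort the points lexicographically by their addresses at its levels, coarsest first. Only coincident points tie, so the ordered cloud is well defined. We call it the *seat*. At each level of the route, every cell occupies a block of consecutive positions. The probe of that level is the single permutation that cyclically shifts every block.

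### 5.2 Phase I Guarantees

The later phases use only the following properties.

**Definition 5.1 (Seating plan).** A seating plan of depth $q$ and probe length $\gamma$ assigns the following data to each $x$, depending only on its orbit.

1. An integer $k(x)\in\{0,\dots,q\}$ and scores $\psi_0(x),\dots,\psi_{k(x)}(x)\in[0,1]$, the last equal to $1$. Put $J(x)=\{b\le k(x):\psi_b(x)>0\}$. A route at $x$ is a set $\Phi\subseteq J(x)$ containing $k(x)$.
2. For each route, a seat $z_\Phi(x)\in Gx$ and probes $h_{\Phi,b}(x)\in G^\gamma$ for $b\in\Phi$. The probes of the whole plan lie in finitely many classes under simultaneous conjugation.

Write $P_{\Phi,b}$ for the projection of the probe $h_{\Phi,b}(x)$. Choose $g$ with $x=gz_\Phi(x)$, and put $Q_{\Phi,b}(x)=\rho(g)P_{\Phi,b}\,\rho(g)^{-1}$. We require:

- **(S1) Nesting.** $P_{\Phi,b}\preceq P_{\Phi,b'}$ for $b<b'$ in $\Phi$, and $P_{\Phi,k(x)}=P(z_\Phi(x))$.
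- **(S2) Consensus.** $\|Q_{\Phi,b}(x)-Q_{\Phi',b}(x)\|\le\frac1{4(q+1)}$ for $b\in\Phi\cap\Phi'$.
- **(S3) Stability.** Let $x_i\to x$ and $k=k(x)$. Then eventually $k(x_i)\ge k$, and $\psi_b(x_i)\to\psi_b(x)$ for $b\le k$. Suppose also that $\Phi$ is a route at $x$, and that $\Phi_i$ are routes at $x_i$ with $\Phi_i\cap\{0,\dots,k\}=\Phi$. Write $z_i=z_{\Phi_i}(x_i)$ and $z=z_\Phi(x)$. Then:
  - (a) $z_i\to z$;
  - (b) $h_{\Phi_i,b}(x_i)\to h_{\Phi,b}(x)$ for $b\in\Phi$;
  - (c) $h'z_i\to z$, uniformly over the entries $h'$ of the probes of $\Phi_i$ at levels $b\ge k$.

By (S1), neither $\rho(g)P_{\Phi,b}$ nor $Q_{\Phi,b}(x)$ depends on the choice of $g$, and both have range in $W^{G_x}$.

**Proposition 5.2 (Point-cloud seating).** Section 5.1 defines a seating plan with $q=d(n-1)$ and $\gamma=1$.

## 6 PHASE II: THE LOCAL PEEK

For a probe $h$, define
$$C_h=\sum_{j=1}^\gamma(I-\rho(h_j))^\top(I-\rho(h_j)),\qquad 
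D_hf(z)=C_h^\dagger\sum_{j=1}^\gamma(I-\rho(h_j))^\top\big(f(z)-f(h_jz)\big).$$
If $f$ is equivariant, the peek $D_hf(z)$ equals $(I-P_h)f(z)$. If $f$ is merely continuous, the peek is small whenever the probe barely moves $z$.

There are $q+1$ agents, numbered $a=0,\dots,q$. Fix a route $\Phi$ at $x$, with seat $z$ and $x=gz$. For $a\le k(x)$, let $a^+$ be the first level of $\Phi$ that is at least $a$. Let $a^-$ be the last level of $\Phi$ below $a$, if there is one. The agent's *report* is
$$R_{a,\Phi}f(x)=\begin{cases}\rho(g)P_{\Phi,a^+}\,D_{h_{\Phi,a^-}(x)}f(z)&\text{if }a^-\text{ exists},\\ \rho(g)P_{\Phi,a^+}\,f(z)&\text{otherwise.}\end{cases}$$
Its *layer* is the orthogonal projection
$$\Pi_{a,\Phi}(x)=Q_{\Phi,a^+}(x)-Q_{\Phi,a^-}(x),$$
where a missing term is zero. For $a>k(x)$, the report and the layer are both zero. One report uses at most $\gamma+1$ evaluations.

**Lemma 6.1 (Exact layers).** If $f$ is equivariant, then $R_{a,\Phi}f(x)=\Pi_{a,\Phi}(x)f(x)$.

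**Lemma 6.2 (Stable reports).** Take $x_i,x,\Phi_i,\Phi$ as in (S3). For every agent $a$, continuous $f$ and $w\in W^{G_x}$,
$$R_{a,\Phi_i}f(x_i)\to R_{a,\Phi}f(x),\qquad\Pi_{a,\Phi_i}(x_i)w\to\Pi_{a,\Phi}(x)w,\qquad P(x_i)w\to w.$$

## 7 PHASE II½: THE PUBLIC DITHER

A threshold $u\in[0,1)$ selects the route
$$\Phi(u,x)=\{b\le k(x):\psi_b(x)>u\}.$$
This route jumps when a score crosses $u$, so we average over thresholds. If all agents used the same thresholds, each could face $q+1$ routes, and the cost would be quadratic. We instead give agent $a$ the window $I_a=[\frac a{q+1},\frac{a+1}{q+1})$ and set
$$Lf(x)=\sum_{a=0}^q(q+1)\int_{I_a}R_{a,\Phi(u,x)}f(x)\,du,\qquad 
M(x)=\sum_{a=0}^q(q+1)\int_{I_a}\Pi_{a,\Phi(u,x)}(x)\,du.$$

**Lemma 7.1 (Additive coordination cost).** For every $x$, $Lf(x)$ is a weighted sum of at most $2q+1$ reports.

Different agents now follow different routes. Their layers still cover the whole output.

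**Lemma 7.2 (Coverage).** $M(x)$ is symmetric, has range in $W^{G_x}$, and satisfies $M(x)\succeq\frac12P(x)$.

## 8 PHASE III: MERGING THE REPORTS

The matrix $M(x)$ measures how often each direction has been reported, and it does not involve the backbone. The final output is
$$\mathcal Ef(x)=M(x)^\dagger Lf(x).\tag{2}$$

## 9 END-TO-END GUARANTEES

**Theorem 9.1 (From seating to symmetrization).** For any seating plan of depth $q$ and probe length $\gamma$, the operator (2) is a symmetrizer of cost at most
$$\big(\underbrace{q+1}_{\text{agents}}+\underbrace{q}_{\text{coordination}}\big)(\gamma+1).$$

**Corollary 9.2 (Point clouds).** In the point-cloud case there is a symmetrizer of cost at most $4d(n-1)+2$, with $\sum_z\|A_x(z)\|\le n^2d$ for all $x$. Apart from calls to the backbone, it uses polynomially many arithmetic operations and comparisons.

The guarantee holds on all clouds, including those with repeated points.

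## 10 GENERAL COMPACT GROUPS

Only Phase I used the structure of point clouds. In general, the faces of a triangulation of the orbit space take the place of the cells.

**Proposition 10.1 (General seating).** Every $(G,V,W)$ has a seating plan of depth at most $\dim V$ whose probe length is the probe number.

Together with Lemma 3.3 and Theorem 9.1, this gives our main result.

**Theorem 10.2 (Near-linear symmetrization).** For every compact group and all finite-dimensional orthogonal representations $V$ and $W$ with probe number $\gamma$, there is a symmetrizer of cost at most
$$(2\dim V+1)(\gamma+1)\ \le\ (2\dim V+1)\big(2+\lfloor\log_2\dim W\rfloor\big).$$

The table lists some consequences, with the lower bounds of the next section.

| Input and group | Output | Upper bound | Lower bound |
|---|---|---|---|
| $n$ points in $\mathbb R^d$, $S_n$ | features per point | $4d(n-1)+2$ | $\Omega(nd)$ for $d\le2^{n/4}$ |
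| $n$ points in $\mathbb R^3$, $S_n\times O(3)$ | force per point | $30n+5$ | $n$ |
| weighted graphs on $n$ nodes, $S_n$ | scalar per node | $O(n^2\log n)$ | $\Omega(n^2)$ |
| $n$ points in $\mathbb R^d$, $O(d)$ or $SO(d)$ | vectors in $\mathbb R^d$ | $6nd+3$ | not treated |

## 11 LOWER BOUNDS

Our operator uses matrix weights, and scalar weights cannot replace them. Call a symmetrizer a *weighted frame* if it has the form (1), with real weights, at every input with trivial stabilizer. It may have any form at the other inputs.

**Theorem 11.1 (Weighted frames need every ordering).** In the point-cloud case, for every $d\ge1$, every symmetrizer that is a weighted frame has cost $n!$. Moreover, for each $\eta>0$ there is a cloud of distinct points at which all its weights are within $\eta$ of $1/n!$.

**Theorem 11.2 (All symmetrizers).** In the point-cloud case, the cost $N$ of every symmetrizer satisfies

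- (a) $N\ge n$;
- (b) $N>\frac3{16}\,2^s\big(\lfloor n/2\rfloor-s\big)$ for every integer $s\ge1$ with $2^s\le d$.

For $2\le d\le2^{n/4}$, taking $s=\lfloor\log_2d\rfloor$ gives $N>\frac3{128}d(n-2)$. Hence the optimal cost is $\Theta(nd)$ for all $1\le d\le2^{n/4}$. On the line it is exactly $n$, by (a) and the reduction of Section 3.3 with sorting.

## 12 CONCLUSION

Any continuous backbone can be projected onto the continuous equivariant functions, for any compact group, with a number of evaluations nearly linear in the input dimension. Weighted frames cannot do this, even for sets of real numbers.

Our bounds are tight up to constants for point clouds with $d\le2^{n/4}$ and for molecular forces. We do not know whether the factor $\log\dim W$ can be removed in general. For general groups we bound only the calls to the backbone, and the triangulation may be expensive to compute. We also make no claim about preserving derivatives.

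# Supplementary Material

## Appendix A: Related Work

Zhang et al. (2020) observed that points in the plane cannot be ordered continuously. Frames were introduced to learning by Puny et al. (2022) and minimized by Lin et al. (2024). Weighted and probabilistic versions appear in Kim et al. (2023) and Pozdnyakov and Ceriotti (2023).

The closest work is Dym et al. (2024), from which we take the problem. Appendix A of arXiv:2612.29248 bounds the size of invariant frames on clouds of distinct points in terms of the Schwarz genus. That domain excludes the collisions studied here. For antisymmetric outputs, continuous constructions of polynomial cost are given by Ye et al. (2024) and Dym et al. (2025). Cancellation across a transposition, familiar in that setting, is the one-dimensional case of our peek. Universal models can also be built from invariant features (Villar et al., 2021), but this does not project a given backbone.

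Besides the architecture of Chakraborty et al. (2026), we use several older ideas. Seats inherited from coarse to fine levels, combined with random thresholds, appear in Bubeck et al. (2021). Staggering boundaries so that few are active at once is classical (Ostrand, 1965). Lemma 3.3 is an elementary relative of the theorem of Alon and Roichman (1994). Appendix F.4 uses the Lusternik–Schnirelmann cup-product argument and the Dickson classes known from mass partitions (Mani-Levitska et al., 2006).

## Appendix B: Proofs for Probes and Phase I

### B.1 Short probes (Lemma 3.3)

Let $H$ be a closed subgroup. Let $U\subseteq(W^H)^\perp$ have dimension $r\ge1$ and orthogonal projection $P_U$. The Haar average of $\rho(h)$ over $H$ is the projection onto $W^H$. So the average of $\operatorname{tr}(P_U\rho(h))$ is zero, and some $h\in H$ makes this trace nonpositive.

Let $r'$ be the dimension of the subspace of $U$ fixed by this $h$. Extend an orthonormal basis of that subspace to one of $U$. In this basis the trace is at least $r'-(r-r')$, so $r'\le r/2$.

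Start from $U=(W^H)^\perp$ and repeatedly pass to the fixed subspace. After at most $1+\lfloor\log_2\dim W\rfloor$ steps it is zero. The chosen elements, padded with identities, form a probe for $H$. ∎

### B.2 Point-cloud seating (Proposition 5.2)

All the data depend only on the unordered cloud, and there are finitely many possible probes. The vectors fixed by a probe are those that are constant on each of its blocks.

Cuts accumulate as the level increases, so the blocks are nested. At level $k(x)$ they are the groups of coincident points. This proves (S1).

The projection $Q_{\Phi,b}(x)$ averages the outputs within each level-$b$ cell. It does not depend on $\Phi$, so (S2) holds.

For (S3), name each gap by its coordinate and rank. Its length is continuous in $x$, and hence so is each $t_b$. Since $t_b(x)>0$ for $1\le b\le k$, the claims about $k(x_i)$ and the scores follow.

If $b\in\Phi$ and $b\ge1$, then $t_b(x)>t_{b+1}(x)$. For large $i$, the same gaps are therefore cut in $x_i$ and in $x$. These gaps have positive length at $x$, so each labelled point has the same level-$b$ address in both clouds. The sort for $\Phi_i$ uses the levels of $\Phi$ first. It thus agrees with the sort for $\Phi$, except within groups of points that coincide in $x$. This gives (a), and the probes in (b) are eventually equal. Probes at levels $b\ge k$ permute only within those groups, which gives (c). ∎

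## Appendix C: Proofs for Phase II

The kernel of $C_h$ is the range of $P_h$. The probes of a plan lie in finitely many conjugacy classes, so the eigenvalues of the matrices $C_h$ form a finite set. By interpolation, $C_h^\dagger$ and $P_h$ are fixed polynomials in $C_h$. They are therefore bounded and continuous on the set of probes of the plan.

### C.1 Exact layers (Lemma 6.1)

For equivariant $f$ we have $f(z)-f(h_jz)=(I-\rho(h_j))f(z)$. Hence
$$D_hf(z)=C_h^\dagger C_hf(z)=(I-P_h)f(z).$$
By (S1), $P_{\Phi,a^+}(I-P_{\Phi,a^-})=P_{\Phi,a^+}-P_{\Phi,a^-}$. Substituting $f(z)=\rho(g)^{-1}f(x)$ proves the claim. The cases in which $a^-$ is missing or $a>k(x)$ are immediate. ∎

### C.2 Stable reports (Lemma 6.2)

Write $x_i=g_iz_i$. By compactness, it suffices to prove the limits along any subsequence on which $g_i$ converges to some $g$. By (S3a), $x=gz$. By (S3b), $Q_{\Phi_i,b}(x_i)\to Q_{\Phi,b}(x)$ for $b\in\Phi$. In particular,
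$$Q_{\Phi_i,k}(x_i)w\to P(x)w=w.\tag{3}$$
Since $Q_{\Phi_i,k}(x_i)\preceq P(x_i)$, it follows that $P(x_i)w\to w$.

*Case $a\le k$.* The levels $a^+$ and $a^-$ are the same for $\Phi_i$ and $\Phi$. Every factor in the report and in the layer converges, by (S3a), (S3b) and the continuity of $f$.

*Case $a>k$.* The report and layer at $x$ are zero. At $x_i$, either both are zero, or $a^-$ exists and $a^-\ge k$. In the latter case, each difference $f(z_i)-f(h'z_i)$ in the peek tends to zero by (S3a) and (S3c). The other factors are bounded, so the report tends to zero. By (S1), $\Pi_{a,\Phi_i}(x_i)Q_{\Phi_i,k}(x_i)=0$. With (3), this gives $\Pi_{a,\Phi_i}(x_i)w\to0$. ∎

## Appendix D: The Dither and the End-to-End Guarantees

### D.1 Coordination cost (Lemma 7.1)

There are $q$ interior window endpoints and at most $q$ scores below $1$. Together they cut $[0,1)$ into at most $2q+1$ intervals. The agent and the route are constant on each interval. ∎

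### D.2 Coverage (Lemma 7.2)

Every layer is an orthogonal projection with range in $W^{G_x}$. This gives the first two claims.

Put $\epsilon=1/(4(q+1))$. Let $\bar Q_b=Q_{J(x),b}(x)$ be the projections of the full route $J(x)$. Take $a\in J(x)$ and let $a'$ be its predecessor in $J(x)$. Missing terms below are zero.

For any route $\Phi$ we have $a^+\ge a$, and $a^-\le a'$ whenever $a^-$ exists. By (S2) and then (S1),
$$\Pi_{a,\Phi}(x)\succeq\bar Q_{a^+}-\bar Q_{a^-}-2\epsilon P(x)\succeq\bar Q_a-\bar Q_{a'}-2\epsilon P(x).$$
Average over $I_a$ and sum over $a\in J(x)$. The differences telescope to $\bar Q_{k(x)}=P(x)$. The remaining agents contribute positive semidefinite terms. Thus
$$M(x)\succeq\big(1-2\epsilon(q+1)\big)P(x)=\tfrac12P(x).\qquad∎$$

### D.3 Proof of Theorem 9.1

Lemma 7.1 gives the cost. Lemma 7.2 gives
$$\|M(x)^\dagger\|\le2,\qquad M(x)^\dagger M(x)=M(x)M(x)^\dagger=P(x).$$

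*Boundedness.* The coefficients of all reports are uniformly bounded, so (B) holds.

*Equivariant projection.* Replacing $x$ by $g'x$ leaves the scores, seats and probes unchanged, and replaces $g$ by $g'g$. It therefore multiplies $Lf(x)$ by $\rho(g')$ and conjugates $M(x)$ by $\rho(g')$. So $\mathcal Ef$ is equivariant. If $f$ is equivariant, Lemma 6.1 gives $Lf(x)=M(x)f(x)$. Then $\mathcal Ef(x)=P(x)f(x)=f(x)$.

*Continuity.* Let $f$ be continuous and let $x_i\to x$. Put $w=\mathcal Ef(x)\in W^{G_x}$. Since $Lf(x)\in W^{G_x}$, we have $M(x)w=Lf(x)$.

Fix a threshold $u$ that is not one of the scores of $x$. By (S3), for large $i$,
$$\Phi(u,x_i)\cap\{0,\dots,k(x)\}=\Phi(u,x).$$
So Lemma 6.2 applies for all but finitely many $u$. The reports are uniformly bounded, because the orbits of all the $x_i$ lie in one ball. Dominated convergence gives $Lf(x_i)\to Lf(x)$ and $M(x_i)w\to M(x)w$. Consequently,
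$$\|\mathcal Ef(x_i)-P(x_i)w\|=\big\|M(x_i)^\dagger\big(Lf(x_i)-M(x_i)w\big)\big\|\le2\|Lf(x_i)-M(x_i)w\|\to0.$$
Finally, $P(x_i)w\to w$ by Lemma 6.2. Thus $\mathcal Ef(x_i)\to\mathcal Ef(x)$. ∎

### D.4 Proof of Corollary 9.2

The cost follows from Proposition 5.2 and Theorem 9.1.

For a one-element probe, $D_hf(z)=(I-\rho(h))^\dagger(f(z)-f(hz))$. All cycles of $h$ have length at most $n$, so every nonzero singular value of $I-\rho(h)$ is at least $2\sin(\pi/n)\ge4/n$. The coefficients of one report therefore have total norm at most $n/2$. Hence
$$\sum_z\|A_x(z)\|\le2(q+1)\frac n2\le n^2d.$$
The computation consists of sorting, forming at most $2q+1$ reports, and computing pseudoinverses of $n\times n$ matrices. ∎

## Appendix E: General Compact Groups

### E.1 Equivariant triangulation (cited)

We use the following consequence of the theorem of Illman (1983).

*Let a compact Lie group act smoothly on a compact manifold $X$. Then $X/G$ can be triangulated as a finite simplicial complex of dimension at most $\dim X$ with the following property. Over each closed simplex $\sigma$, the orbit map $\pi$ has a continuous section $\phi_\sigma$ whose stabilizer is constant on each open face of $\sigma$.*

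Apply this to $X=V\cup\{\infty\}$, identified with the unit sphere of $V\oplus\mathbb R$. The group acts by isometries of the sphere. The stabilizer of $\infty$ equals that of $0$, so no new stabilizers appear.

Let $q$ be the dimension of the complex. Let $H_\sigma$ be the stabilizer of $\phi_\sigma$ on the open simplex $\sigma^\circ$, and fix a probe $h_\sigma$ for $H_\sigma$ of length $\gamma$.

The map $(y,gH_\sigma)\mapsto g\phi_\sigma(y)$ is a proper continuous bijection from $\sigma^\circ\times G/H_\sigma$ to $\pi^{-1}(\sigma^\circ)$, and hence a homeomorphism. This has two consequences.

- **(F1)** The map $x\mapsto P(x)$ is continuous on $\pi^{-1}(\sigma^\circ)$.
- **(F2)** Any two continuous sections over $\sigma^\circ$ differ by a continuous map $\sigma^\circ\to G$. Indeed, a section is a map to $G/H_\sigma$. It lifts to $G$ because $G\to G/H_\sigma$ is a fiber bundle and $\sigma^\circ$ is contractible.

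The *carrier* of $y$ is the simplex whose interior contains $y$. Let $\mathrm{St}(\sigma)$ be the open set on which all barycentric coordinates belonging to $\sigma$ are positive. Let $p_\sigma:\mathrm{St}(\sigma)\to\sigma^\circ$ discard the other coordinates and renormalize. Then $p_\tau\circ p_\sigma=p_\tau$ on $\mathrm{St}(\sigma)$ for $\tau\subseteq\sigma$.

### E.2 Proof of Proposition 10.1

**Seats.** For each chain of simplices $F=(\sigma_0\subsetneq\dots\subsetneq\sigma_r)$, we define a continuous map $\kappa_F:\sigma_r^\circ\to G$ and a section $s_F=\kappa_F\phi_{\sigma_r}$. Write $F|j$ for the initial part of $F$ ending at $\sigma_j$.

If $r=0$, let $\kappa_F$ be the identity element. Otherwise put $F'=F|(r-1)$ and $\tau=\sigma_{r-1}$. By (F2), there is a continuous $c:\tau^\circ\to G$ with $c\,\phi_{\sigma_r}=s_{F'}$ on $\tau^\circ$. Set $\kappa_F=c\circ p_\tau$. Then
$$s_F(y)=c(p_\tau y)\,\phi_{\sigma_r}(y),\qquad s_{F'}(p_\tau y)=c(p_\tau y)\,\phi_{\sigma_r}(p_\tau y).\tag{4}$$

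By continuity, $H_{\sigma_r}$ fixes $\phi_{\sigma_r}$ on the whole closed simplex. So (4) gives
$$G_{s_F(y)}\subseteq G_{s_{F'}(p_\tau y)}.\tag{5}$$

We also claim that
$$y_i\in\sigma_r^\circ,\quad y_i\to y\in\sigma_j^\circ\quad\Longrightarrow\quad s_F(y_i)\to s_{F|j}(y).\tag{6}$$
For $j=r$ this is continuity. For $j<r$ we have $p_\tau y_i\to y$. By (4), the distance from $s_F(y_i)$ to $s_{F'}(p_\tau y_i)$ equals the distance from $\phi_{\sigma_r}(y_i)$ to $\phi_{\sigma_r}(p_\tau y_i)$, which tends to zero. Induction on $r$ proves (6).

**Probes.** For $y\in\sigma_r^\circ$, define the *anchor* at $\sigma_j$ to be $\zeta_j=s_{F|j}(p_{\sigma_j}y)$. Conjugating $h_{\sigma_j}$ by $\kappa_{F|j}(p_{\sigma_j}y)$ gives a probe for $G_{\zeta_j}$. These probes lie in finitely many conjugacy classes. By (5), the groups $G_{\zeta_j}$ decrease with $j$, and $\zeta_r=s_F(y)$. This is the nesting required in (S1).

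**Neighborhoods of consensus.** Fix a simplex $\sigma$, a point $y\in\mathrm{St}(\sigma)$ and $x\in\pi^{-1}(y)$. Let $F$ be a chain that contains $\sigma=\sigma_j$ and ends at the carrier of $y$. Write $x=gs_F(y)$ and put $x^F=g\zeta_j$. By (5), this point does not depend on $g$. Define
$$\Delta_\sigma(y)=\max_{F_1,F_2}\|P(x^{F_1})-P(x^{F_2})\|,$$
where the maximum is over such chains. It does not depend on the choice of $x$ in the orbit.

Suppose $y_i\to y\in\sigma^\circ$, and choose lifts $x_i\to x$. By (6) and the finiteness of the set of chains, the seats of $y_i$ and their anchors at $\sigma$ become arbitrarily close. Hence $x_i^F\to x$, uniformly over the admissible chains. These points lie in $\pi^{-1}(\sigma^\circ)$, so (F1) gives $\Delta_\sigma(y_i)\to0$.

We can therefore choose an open set $U_\sigma$, with $\sigma^\circ\subseteq U_\sigma\subseteq\mathrm{St}(\sigma)$, on which

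1. $\Delta_\sigma\le1/(4(q+1))$;
2. every barycentric coordinate belonging to $\sigma$ exceeds every coordinate outside $\sigma$.

By the second condition, the simplices $\sigma$ with $y\in U_\sigma$ form a chain that ends at the carrier of $y$.

**Scores.** The set $\sigma^\circ$ is closed in $\mathrm{St}(\sigma)$. By Urysohn's lemma, there is a continuous $\psi_\sigma:\mathrm{St}(\sigma)\to[0,1]$ that equals $1$ on $\sigma^\circ$ and $0$ outside $U_\sigma$.

For $y=\pi(x)$, let $k(x)$ be the dimension of the carrier of $y$. Let $\psi_b(x)$ be the sum of $\psi_\tau(y)$ over the $b$-dimensional faces $\tau$ of the carrier. At most one term is nonzero. A route thus specifies a chain $F$, and we give it the seat $s_F(y)$ and the probes defined above.

If $\sigma$ is the simplex of level $b$, then $Q_{\Phi,b}(x)=P(x^F)$ and $y\in U_\sigma$. This proves (S2).

**Stability.** Let $x_i\to x$, with images $y_i\to y$, and let $\sigma$ be the carrier of $y$. Eventually $y_i\in U_\sigma$. Then $k(x_i)\ge k$, and every simplex of dimension at most $k$ with a positive score at $y_i$ is a face of $\sigma$.

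For each face $\tau$ of $\sigma$, the function $\psi_\tau$ is continuous at $y$. So the scores converge. For the same reason, the chain of $\Phi_i$ eventually begins with the chain $F$ of $\Phi$.

Now (S3a) follows from (6). Part (b) follows from the continuity of $\kappa_{F|j}\circ p_{\sigma_j}$ at $y$. For (c), every probe at a level $b\ge k$ fixes the anchor $s_F(p_\sigma y_i)$, by (5). Both this anchor and $z_i$ tend to $z$, and the group acts by isometries. ∎

### E.3 Upper bounds in the table

*Graphs.* Apply Theorem 10.2 with $\dim V\le n^2$ and $\dim W=n$.

*Rotations.* A stabilizer is $O(E)$ or $SO(E)$, where $E$ is the orthogonal complement of the span of the points. If it contains $-I_E$, that element is a probe. Otherwise it is trivial, or it is $SO(E)$ with $\dim E\ge3$ odd. In the last case, take the two maps that negate two distinct hyperplanes of $E$ and fix their orthogonal complements. Thus $\gamma\le2$.

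*Forces.* A stabilizer $H\le S_n\times O(3)$ projects onto a closed subgroup of $O(3)$. By their classification, closed subgroups of $SO(3)$ have two topological generators, so this image has three. The kernel permutes coincident points and has a one-element probe, as in B.2. That element and lifts of the three generators form a probe for $H$. Thus $\gamma\le4$.

## Appendix F: Lower Bounds

### F.1 Two basic identities

Apply (E) to functions supported at one point. This gives
$$A_{gx}(z)=\rho(g)A_x(z),\qquad\text{and hence}\qquad A_x(z)=P(x)A_x(z).\tag{7}$$
Apply (C) to a continuous scalar function $\chi$ times a constant vector. For $x_i\to x$, this gives
$$\sum_z\chi(z)A_{x_i}(z)\to\sum_z\chi(z)A_x(z).\tag{8}$$

In the point-cloud case we may assume $d'=1$, by using only the first output channel of the backbone and of the operator. A cloud has *type $r$* if its first $r$ points coincide and there are no other coincidences. Moving point $r$ slightly turns type $r\ge2$ into type $r-1$.

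### F.2 Proof of Theorem 11.1

Approximate any cloud $x$ by clouds of distinct points. By (1) and (8), $A_x(z)$ lies in the span of $\{\rho(g):gz=x\}$. The matrix $P(x)\rho(g)$ is the same for all these $g$. So (7) gives
$$A_x(z)=w_x(z)\,P(x)\rho(g)$$
for a scalar $w_x(z)$. Entry $(j,\ell)$ of $P(x)\rho(g)$ is the reciprocal of the multiplicity of $x_j$ if $z_\ell=x_j$, and is zero otherwise.

At a cloud of type $n$ there is one ordering. Its weight is $1$, because the constant backbone $\mathbf 1$ is equivariant.

Let $x$ have type $r\ge2$, and obtain $x'$ by moving point $r$ slightly. Each ordering $z$ of $x$ splits into $r$ nearby orderings $z^{(\ell)}$ of $x'$, indexed by the position $\ell$ that point $r$ receives. Take $\chi$ equal to $1$ near $z$ and $0$ near the rest of the orbit. Entry $(r,\ell)$ of (8) then reads
$$w_{x'}(z^{(\ell)})\to w_x(z)/r\qquad\text{as }x'\to x.$$

Apply this for $r=n,n-1,\dots,2$, making each move small enough. The final cloud has distinct points, and all its $n!$ weights are as close to $1/n!$ as we wish. ∎

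### F.3 Proof of Theorem 11.2(a)

**Lemma F.1 (Each collision costs an evaluation).** For any symmetrizer, if $x_i\to x$ and $\dim W^{G_{x_i}}>\dim W^{G_x}$ for all $i$, then $N(x_i)>N(x)$ for large $i$.

*Proof.* Suppose $N(x_i)\le N(x)$ along a subsequence. By (8), every neighborhood of an evaluation point $z$ of $x$ eventually contains an evaluation point of $x_i$. So the evaluation points of $x_i$ correspond bijectively to those of $x$, with $z^{(i)}\to z$. By (8) again, $A_{x_i}(z^{(i)})\to A_x(z)$.

Choose a unit vector $w_i\in W^{G_{x_i}}$ orthogonal to $W^{G_x}$. Define an equivariant function by $f_i(gx_i)=\rho(g)w_i$, and $f_i=0$ off this orbit. By (7), $w_i$ is orthogonal to the range of every $A_x(z)$. Hence
$$1=\langle w_i,\mathcal Ef_i(x_i)\rangle\le\sum_z\|A_{x_i}(z^{(i)})-A_x(z)\|\to0,$$
a contradiction. ∎

At a cloud of type $r$, the fixed space has dimension $n-r+1$. A cloud of type $n$ needs at least one evaluation. Applying the lemma $n-1$ times gives a cloud that needs at least $n$. ∎

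For forces under $S_n\times O(3)$, use clouds on the positive first axis. A cloud of type $r$ then has stabilizer $S_r\times O(2)$, and its fixed space again has dimension $n-r+1$. The same bound follows.

### F.4 Proof of Theorem 11.2(b)

Assume that $N$ is finite. Put $e=2^s$, $k=\lfloor n/2\rfloor$ and $B=\lfloor N/e\rfloor$. We show that $k<\frac{16}3B+s$, which implies the claim.

**Reduction to separated pairs.** Let $w_x(z)=\frac1n\mathbf 1^\top A_x(z)\mathbf 1$. These scalars sum to $1$. By (7), they depend on $x$ only through its orbit. By (8), each map $x\mapsto w_x(gx)$ is continuous on clouds of distinct points.

Fix centers $c_1,\dots,c_k\in\mathbb R^d$ at mutual distance at least $3$. For $v\in(S^{e-1})^k$, let $x(v)$ consist of the pairs $c_i\pm v_i$. If $n$ is odd, add one fixed distant point.

Let $\Gamma=\{\pm1\}^k$. For $\beta\in\Gamma$, let $p_v(\beta)$ be the sum of $|w_{x(v)}(z)|$ over the orderings $z$ in which $c_i+\beta_iv_i$ precedes $c_i-\beta_iv_i$ for every $i$. Then $p_v$ is continuous in $v$, is nonzero, and has at most $N$ nonzero values. It satisfies $p_{\varepsilon v}(\varepsilon\beta)=p_v(\beta)$ for $\varepsilon\in\Gamma$.

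**Topological facts.** Let $Y=(S^{e-1})^k/\Gamma=(\mathbb{RP}^{e-1})^k$. We use three standard facts about cohomology with coefficients in $\mathbb F_2$ (see Milnor and Stasheff, 1974, for the first two).

1. $H^*(Y)=\mathbb F_2[t_1,\dots,t_k]/(t_1^e,\dots,t_k^e)$. The line bundle of the character $\prod_{i\in S}\varepsilon_i$ has Stiefel–Whitney class $\sum_{i\in S}t_i$.
2. A bundle with a nowhere-zero section has vanishing top Stiefel–Whitney class.
3. Given a finite open cover and one class vanishing on each of its sets, the product of these classes is zero.

Sort the values of $p_v$ as $p_{(1)}\ge p_{(2)}\ge\cdots$, padding with zeros. Put $\lambda_j=p_{(j)}-p_{(j+1)}$. The open sets $O_j=\{\lambda_j>0\}$, for $1\le j\le N$, cover $Y$. Over $O_j$, the set $T_j(v)\subseteq\Gamma$ of the $j$ heaviest elements is locally constant and equivariant.

**Indices between multiples of $e$.** Fix $a\in\{0,\dots,B\}$ and a set $I$ of $s$ variable indices. For $\theta\in\{\pm1\}^I$, define
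$$F_v(\theta)=\sum_{ae<j<(a+1)e}\lambda_j(v)\,\big|\{\beta\in T_j(v):\beta|_I=\theta\}\big|,$$
omitting terms with $\lambda_j(v)=0$. This function is continuous and equivariant. Let $\Lambda$ be the sum of the $\lambda_j(v)$ in this range.

We claim that $F_v$ is not constant in $\theta$ when $\Lambda>0$. The sets $T_j$ in the sum are nested, and the largest has fewer than $e$ elements outside the smallest. There are $e$ patterns $\theta$, so some pattern has the same integer count $c$ in all these sets. If $F_v$ were constant, summing over $\theta$ would give $ec\Lambda=\sum_jj\lambda_j$. This forces $a<c<a+1$, which is impossible.

The nonconstant Fourier coefficients of $F_v$ therefore form a nowhere-zero section of a sum of line bundles. So the class
$$\prod_{\emptyset\ne S\subseteq I}\ \sum_{i\in S}t_i\tag{9}$$
vanishes on $\bigcup_{ae<j<(a+1)e}O_j$. In the lexicographic order with $t_1>t_2>\cdots$, its leading monomial has the exponents $e/2,e/4,\dots,1$ on the variables of $I$, in that order.

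**Multiples of $e$.** Fix $a\in\{1,\dots,B\}$, and let $2^{\nu(a)}$ be the largest power of two dividing $a$. Over a component of $O_{ae}$, the monodromy group of the covering $(S^{e-1})^k\to Y$ is a subgroup of $\Gamma$ that preserves $T_{ae}(v)$. It acts freely on this set, so its order divides $ae$. The restrictions of $t_1,\dots,t_k$ to the component factor through this group. They therefore span a space of dimension at most $s+\nu(a)$.

Put $m=s+\nu(a)+1$ and define
$$\omega(y_1,\dots,y_m)=\sum_\alpha y_1^{\alpha_1}\cdots y_m^{\alpha_m}.\tag{10}$$
Here $\alpha$ runs over the distinct rearrangements of the list consisting of $\nu(a)+2$ copies of $e/2$ and one copy of $e/2^i$ for each $i=2,\dots,s$.

All exponents are powers of two, so $\omega$ is additive in each argument. On the span of the $t_i$, it vanishes when two arguments are equal. Indeed, terms that give both the exponent $e/2$ vanish because $y^e=0$, and the other terms cancel in pairs under exchange of the two exponents. Hence $\omega$ vanishes on linearly dependent arguments.

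It follows that (10), evaluated at any $m$ distinct variables $t_i$, vanishes on $O_{ae}$. Its leading monomial carries the listed exponents in decreasing order.

**A nonzero product.** We have covered $Y$ by $2B+1$ open sets, each with a vanishing class whose variables we may choose. Reserve consecutive pools of variables, numbered $1,\dots,s$.

Pool $1$ has one variable for each occurrence of the exponent $e/2$ in these leading monomials. Its size is
$$(B+1)+\sum_{a=1}^B(\nu(a)+2)\le4B+1.$$
For $i\ge2$, each class takes one variable from pool $i$, and each variable in that pool serves at most $2^i-1$ classes. This needs
$$\left\lceil\frac{2B+1}{2^i-1}\right\rceil\le\frac{2B}{2^i-1}+1$$
variables. Since $\sum_{i\ge2}(2^i-1)^{-1}\le\frac23$, all the pools together need at most $\frac{16}3B+s$ variables.

Suppose that $k$ is at least this large. In the polynomial ring, the leading monomial of the product is the product of the leading monomials. A variable in pool $i$ has exponent at most $(2^i-1)e/2^i<e$ in it. So the product is nonzero in $H^*(Y)$, contradicting fact 3. ∎

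**Graphs.** Give $\lceil n/2\rceil$ nodes distinct nonzero self-loop weights. Join each remaining node only to these nodes, and regard its edge weights as a point of $\mathbb R^{\lceil n/2\rceil}$. When these points are distinct, the graph has trivial stabilizer, so each member of its orbit determines an ordering of the points. The argument above then applies to a cloud of $\lfloor n/2\rfloor$ points with $s=\lfloor\log_2\lceil n/2\rceil\rfloor$. It gives $N=\Omega(n^2)$.
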